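\documentclass[12pt]{article}
\usepackage{amssymb,amsmath}

\title{A Short Proof of Stationarity for the\\ Component-wise EM Algorithm for Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\maketitle

{\bf Abstract}: The component-wise EM algorithm of Celeux, Chr\'etien, Forbes
and Mkhadri fits a Gaussian mixture one component at a time, without
renormalizing the proportions. Its authors showed, assuming compact level sets,
that its accumulation points are stationary points of the likelihood under the
constraint that the proportions sum to one. We give a self-contained proof made
of one inequality and one identity. The inequality bounds the change in the
conditional probabilities of the labels by the gain in the objective. The
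identity expresses the gradient in each component through the change in these
probabilities since that component was last updated. No injectivity lemma,
uniqueness of the M-step or control of successive parameter values is needed.
Compactness is not needed either. Whenever the algorithm is defined, that is,
when the sample does not lie in a hyperplane, the conclusion holds at every
accumulation point with positive proportions and nonsingular variance matrices.

\section{Introduction}

Finite mixtures are usually fitted by the EM algorithm (Dempster, Laird and
Rubin 1977), whose accumulation points were studied by Wu (1983) with the
theory of Zangwill (1969). Following the space-alternating approach of Fessler
and Hero (1994), Celeux, Chr\'etien, Forbes and Mkhadri (2001) proposed a
variant, called CEMM, which refreshes the conditional probabilities of the
labels after the update of each component. Its proportions need not sum to one.
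Their main result, Theorem~2, states that under a level set assumption every
accumulation point nevertheless satisfies this constraint and is stationary for
the constrained likelihood. (Statement numbers and comparisons refer to the
arXiv versions listed in the references.)

The usual difficulty with such a method is that one iteration gives information
on one component only. Existing proofs therefore look forward: they show that
if an iterate is close to an accumulation point, then so are the following
iterates, for a whole cycle. Celeux et al.\ obtain this from a proximal point
representation and a lemma stating that the conditional probabilities are an
injective function of each component, for which they refer to a technical
report (Celeux et al.\ 1999). The later analysis of Chr\'etien, Hero and Perdry
(2012, Theorem~3.1) takes the same injectivity as a hypothesis. General results
on block methods, such as Theorem~2 of Razaviyayn, Hong and Luo (2013), use
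instead uniqueness of the block updates, with quasi-convexity or compactness.

In this paper we remove this step by looking backward. Each component of the
current iterate already solves its likelihood equations exactly, with
conditional probabilities that are at most one cycle old. It is therefore
enough to know that these probabilities change little, and the ascent
inequality says just that.

Several ingredients are known, although we prove all that we use. The modified
log-likelihood and its ascent inequality are due to Celeux et al.\ (2001), and
the decomposition behind them to Hathaway (1986) and Neal and Hinton (1998).
The closest argument is that of Chr\'etien and Hero (2008, Theorem~3.2.1), who
look one step backward in the conditional probabilities when all parameters are
updated simultaneously. Estimating a gradient from the optimality conditions of
the last cycle is also familiar in optimization, where the estimate involves
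the parameter increments (Bolte, Sabach and Teboulle 2014). Our contribution is
to observe that for CEMM it becomes an exact identity in the increments of the
conditional probabilities, and that this identity proves the theorem.

Section~\ref{emsec} fixes the notation. Section~\ref{cemsec} gives the
inequality, the identity and the theorem, which is deduced from them in
Appendix~\ref{appA}. Section~\ref{extsec}, on which the proof does not depend,
discusses the dropped hypotheses and some extensions.

\section{The EM update for mixtures}
\label{emsec}

Let $y_1,\ldots,y_n\in\mathbb R^d$ be the sample and let
$\varphi(\cdot\mid\mu,\Sigma)$ be the Gaussian density. A component is a triple
$\eta=(p,\mu,\Sigma)$ with $p>0$, $\mu\in\mathbb R^d$ and $\Sigma$ symmetric
positive definite. These triples form an open subset $C$ of a Euclidean space,
on which the functions
\[
f_i(\eta)=p\,\varphi(y_i\mid\mu,\Sigma),\qquad i=1,\ldots,n,
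\]
are smooth and positive. The parameter of a $J$-component mixture is
$\theta=(\theta_1,\ldots,\theta_J)$ with $\theta_j=(p_j,\mu_j,\Sigma_j)$. We set
\[
\Theta=C^J,\qquad \Theta'=\Big\{\theta\in\Theta \;\Big|\; \sum_j p_j=1\Big\}.
\]
The log-likelihood and the conditional probabilities of the labels are defined
on all of $\Theta$ by
\begin{equation}\label{Lt}
L(\theta)=\sum_{i=1}^n\log\sum_{\ell=1}^J f_i(\theta_\ell),
\qquad
t_{ij}(\theta)=\frac{f_i(\theta_j)}{\sum_{\ell} f_i(\theta_\ell)} .
\end{equation}
Thus $0<t_{ij}\le1$ and $\sum_j t_{ij}=1$. A point of $\Theta'$ is
{\em stationary for $L$ on $\Theta'$} if the restriction of $L$ to $\Theta'$
has zero derivative there.

Given positive weights $w=(w_1,\ldots,w_n)$, the M-step for one component
returns $M(w)=(\hat p,\hat\mu,\hat\Sigma)$, where
\begin{equation}\label{M}
\hat p=\frac1n\sum_i w_i,\qquad
\hat\mu=\frac{\sum_i w_iy_i}{\sum_i w_i},\qquad
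\hat\Sigma=\frac{\sum_i w_i(y_i-\hat\mu)(y_i-\hat\mu)^{\sf T}}{\sum_i w_i}.
\end{equation}
Whatever the weights, $\hat\Sigma$ is positive definite if and only if the
sample lies in no affine hyperplane. We assume this for Gaussian mixtures
throughout, since otherwise the algorithm breaks down at its first step.

\section{The component-wise EM for mixtures}
\label{cemsec}

\subsection{The CEMM iteration}

Start from any $\theta^0\in\Theta$. Write $t^k_{ij}=t_{ij}(\theta^k)$, let
$t^k$ be the matrix of these numbers and let $t^k_j$ be its $j$th column.
Iteration $k\ge0$ visits the component $j=1+(k\bmod J)$ and sets
\begin{equation}\label{cemm}
\theta^{k+1}_j=M(t^k_j),\qquad
\theta^{k+1}_\ell=\theta^k_\ell\quad\mbox{for }\ell\neq j .
\end{equation}
All iterates lie in $\Theta$, but in general not in $\Theta'$.

\subsection{Lagrangian representation of CEMM}

As in Celeux et al.\ (2001), we attach the multiplier $n$ to the constraint.
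Define
\[
\Lambda(\theta)=L(\theta)-n\Big(\sum_j p_j-1\Big),
\qquad
q(\eta\mid w)=\sum_i w_i\log f_i(\eta)-np .
\]
The only property of (\ref{M}) needed for the theorem is the textbook fact that
\begin{equation}\label{max}
M(w)\mbox{ maximizes }q(\cdot\mid w)\mbox{ on }C .
\end{equation}
To check it, let $h(x)=x-1-\log x\ge0$ and let $\lambda_1,\ldots,\lambda_d>0$ be
the eigenvalues of $\Sigma^{-1}\hat\Sigma$. Substituting the Gaussian density
shows that $q(M(w)\mid w)-q(\eta\mid w)$ equals
\[
n\hat p\,\Big\{h(p/\hat p)+\frac12\sum_{r=1}^d h(\lambda_r)
+\frac12(\mu-\hat\mu)^{\sf T}\Sigma^{-1}(\mu-\hat\mu)\Big\}\ \ge\ 0 .
\]

\subsection{Accumulation points of CEMM}

We begin with the inequality. Here and below, $\|\cdot\|$ is the Euclidean norm
of the entries.

\begin{proposition}\label{ascent}
For every $k\ge0$,
\[
\Lambda(\theta^{k+1})-\Lambda(\theta^k)\ \ge\ \tfrac12\,\|t^{k+1}-t^k\|^2 .
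\]
\end{proposition}
{\bf Proof}. By (\ref{Lt}), the $i$th term of $L(\theta)$ equals
$\log f_i(\theta_j)-\log t_{ij}(\theta)$ for every $j$. Averaging over $j$ with
the weights $t^k_{ij}$ gives
\[
\Lambda(\theta)=n+\sum_j q(\theta_j\mid t^k_j)
-\sum_{i,j}t^k_{ij}\log t_{ij}(\theta).
\]
When $\theta$ moves from $\theta^k$ to $\theta^{k+1}$, no term of the first sum
decreases, by (\ref{cemm}) and (\ref{max}). Hence
\[
\Lambda(\theta^{k+1})-\Lambda(\theta^k)\ \ge\
\sum_{i,j}t^k_{ij}\log\frac{t^k_{ij}}{t^{k+1}_{ij}} .
\]
Since $(x\log x)''\ge1$ on $(0,1]$, Taylor's formula gives
$a\log(a/b)\ge a-b+\frac12(a-b)^2$ for $a,b\in(0,1]$. Apply this to each term.
The linear parts cancel, because the entries of $t^k$ and of $t^{k+1}$ both sum
to $n$. \hfill$\Box$

\medskip
The identity comes next. We write $\nabla_j$ for the gradient in $\theta_j$.

\begin{lemma}\label{identity}
Let $k\ge J$, and let $k_j\in\{k-J,\ldots,k-1\}$ be the last iteration before
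$k$ that visited component $j$. Then
\begin{equation}\label{grad}
\nabla_j\Lambda(\theta^k)
=\sum_{i}\big(t^k_{ij}-t^{k_j}_{ij}\big)\,\nabla\log f_i(\theta^k_j).
\end{equation}
\end{lemma}
{\bf Proof}. Let $e=(1,0,0)$ be the gradient of $\eta\mapsto p$.
Differentiating $\Lambda$ gives
\[
\nabla_j\Lambda(\theta^k)=\sum_i t^k_{ij}\,\nabla\log f_i(\theta^k_j)-ne .
\]
Since $\theta^k_j=M(t^{k_j}_j)$ maximizes $q(\cdot\mid t^{k_j}_j)$ on the open
set $C$,
\[
0=\sum_i t^{k_j}_{ij}\,\nabla\log f_i(\theta^k_j)-ne .
\]
Subtract the second equation from the first. \hfill$\Box$

\medskip
The main result follows by passing to the limit in (\ref{grad}). The few
remaining lines are in Appendix~\ref{appA}.

\begin{theorem}\label{main}
Suppose that the sample lies in no affine hyperplane, and let
$\theta^0\in\Theta$. If $\theta^*\in\Theta$ is an accumulation point of the
CEMM sequence, then $\nabla\Lambda(\theta^*)=0$, $\sum_j p^*_j=1$, and
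$\theta^*$ is stationary for $L$ on $\Theta'$.
\end{theorem}

Celeux et al.\ work under their Assumption~1, which is the hypothesis of the
next statement. It rules out accumulation points outside $\Theta$, so
Theorem~\ref{main} contains their Theorems~1 and~2.

\begin{corollary}\label{orig}
Suppose in addition that $\{\theta\in\Theta\mid L(\theta)\ge L(\bar\theta)\}$
is compact for each $\bar\theta\in\Theta$. Then the CEMM sequence stays in a
compact subset of $\Theta$, and Theorem~\ref{main} applies to all its
accumulation points.
\end{corollary}
{\bf Proof}. Let $\bar\theta$ be $\theta^0$ with every proportion multiplied by
$\exp(-\sum_jp^0_j)$. By Proposition~\ref{ascent},
\begin{equation}\label{lower}
L(\theta^k)\ \ge\ \Lambda(\theta^k)-n\ \ge\ \Lambda(\theta^0)-n\ =\ L(\bar\theta)
\end{equation}
for all $k$. \hfill$\Box$

\section{Comparisons and extensions}
\label{extsec}

\subsection{Injectivity and compactness}

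Avoiding these two properties does more than shorten the proof. First,
component-wise injectivity of $\theta\mapsto(t_{ij}(\theta))$ requires a
condition on the sample. If all the $y_i$ lie on the unit sphere, a component
$(p,0,\sigma^2I)$ enters (\ref{Lt}) only through
$p\sigma^{-d}\exp\{-1/(2\sigma^2)\}$, so a whole curve of components gives the
same conditional probabilities. Theorem~\ref{main} covers such samples, provided
they lie in no hyperplane.

Second, with unrestricted variance matrices and $J\ge2$, the level sets are
never compact. Indeed, taking $\mu_1=y_1$ and $\Sigma_1=\varepsilon I$ with
$\varepsilon\to0$ makes $L$ tend to $+\infty$, even within $\Theta'$ (Day 1969).
Corollary~\ref{orig} serves only to match the original statement, and
Theorem~\ref{main} is the form that can be applied.

The argument also extends to vanishing proportions, which the original model
excludes. Let $\theta^*$ be an accumulation point with all $\Sigma^*_j$ positive
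definite, and let $S=\{j\mid p^*_j>0\}$. By (\ref{lower}), $S$ is not empty.
Hence $\Lambda$ and the $t_{ij}$ extend smoothly to a neighborhood of
$\theta^*$, and $t_{ij}(\theta^*)=0$ for $j\notin S$. Appendix~\ref{appA}, read
with $j$ restricted to $S$, then shows that $\sum_{j\in S}p^*_j=1$ and that
$(\theta^*_j)_{j\in S}$ is stationary for the constrained likelihood with $|S|$
components. We make no claim at points with a singular variance matrix, where
$L$ is not defined.

\subsection{Bounds after one cycle}

The same two ingredients bound the gradient and the violation of the constraint
by the gain over the last cycle.

\begin{proposition}\label{bounds}
For $k\ge J$, let $G_k=\Lambda(\theta^k)-\Lambda(\theta^{k-J})$ and
$B_k=\max_j\sum_i\|\nabla\log f_i(\theta^k_j)\|^2$. Then
\[
\|\nabla\Lambda(\theta^k)\|^2\le 2JB_kG_k,
\qquad
\Big(1-\sum_jp^k_j\Big)^2\le\frac{2J^2}{n}\,G_k .
\]
\end{proposition}
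{\bf Proof}. The Cauchy--Schwarz inequality and Proposition~\ref{ascent} give
\[
\sum_j\|t^k_j-t^{k_j}_j\|^2\ \le\ J\sum_{m=k-J}^{k-1}\|t^{m+1}-t^m\|^2
\ \le\ 2JG_k .
\]
By (\ref{M}), $1-\sum_jp^k_j=n^{-1}\sum_{i,j}(t^k_{ij}-t^{k_j}_{ij})$. Apply
Cauchy--Schwarz again, to this equation and to (\ref{grad}). \hfill$\Box$

\medskip
In particular, $\sum_jp^k_j\to1$ along the whole sequence whenever
$\Lambda(\theta^k)$ is bounded above.

\subsection{Other mixtures and other orders}

Now replace $(\mu,\Sigma)$ by a parameter $\alpha$ in an open subset $A$ of a
Euclidean space. Put $C=(0,\infty)\times A$ and
$f_i(p,\alpha)=p\,\varphi(y_i\mid\alpha)$, and define $\Theta$, $\Theta'$, $L$,
$t_{ij}$, $\Lambda$ and $q$ as before. The following theorem, proved in
Appendix~\ref{appB}, does not require the family to be identifiable.

\begin{theorem}\label{general}
Suppose that each $\alpha\mapsto\varphi(y_i\mid\alpha)$ is positive and
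continuously differentiable on $A$. Let $\{\theta^k\}$ be a sequence in $\Theta$
such that iteration $k$ visits one component $j$, leaves the others unchanged,
and takes
\[
p^{k+1}_j=\frac1n\sum_i t^k_{ij},\qquad
\alpha^{k+1}_j\in\arg\max_{\alpha\in A}\sum_i t^k_{ij}\log\varphi(y_i\mid\alpha),
\]
the maximum being assumed attained. Suppose that, for some $N$, every component
is visited in any $N$ consecutive iterations. Then every accumulation point in
$\Theta$ lies in $\Theta'$ and is stationary for $L$ on $\Theta'$.
\end{theorem}

\section{Concluding remarks}

Cyclic maximization over three or more blocks can have nonstationary
accumulation points (Powell 1973), whereas with two blocks no uniqueness
hypothesis is needed (Grippo and Sciandrone 2000). CEMM behaves like a two-block
method. Once the constraint is absorbed in $\Lambda$, its components interact
only through the conditional probabilities, and the ascent inequality controls
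the increments of these probabilities. This is why the parameters of different
iterations never have to be compared.

Like the original theorem, Theorem~\ref{main} concerns accumulation points. It
does not assert that the whole sequence converges, or that the variance matrices
stay away from singularity.

\appendix

\section{Proof of Theorem \ref{main}}
\label{appA}

Fix a subsequence converging to $\theta^*$. By Proposition~\ref{ascent},
$\Lambda(\theta^k)$ is nondecreasing. It tends to the finite value
$\Lambda(\theta^*)$ along the subsequence, so it converges. The same proposition
now gives $t^{k+1}-t^k\to0$. Since $k-k_j\le J$, it follows that
$t^k-t^{k_j}\to0$ for each $j$.

Along the subsequence, $\nabla\log f_i(\theta^k_j)$ tends to
$\nabla\log f_i(\theta^*_j)$. Passing to the limit in (\ref{grad}) therefore
gives $\nabla_j\Lambda(\theta^*)=0$ for each $j$. In particular,
\[
0=\sum_j p^*_j\,\frac{\partial\Lambda}{\partial p_j}(\theta^*)
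=\sum_{i,j}t_{ij}(\theta^*)-n\sum_jp^*_j
=n\Big(1-\sum_jp^*_j\Big),
\]
so $\theta^*\in\Theta'$. As $L=\Lambda$ on $\Theta'$, the point $\theta^*$ is
stationary for $L$ on $\Theta'$. \hfill$\Box$

\section{Proof of Theorem \ref{general}}
\label{appB}

The function $q(p,\alpha\mid w)$ is the sum of
$\sum_iw_i\log\varphi(y_i\mid\alpha)$ and $(\sum_iw_i)\log p-np$. The latter is
largest at $p=n^{-1}\sum_iw_i$, so the updated component maximizes
$q(\cdot\mid t^k_j)$ on $C$. Proposition~\ref{ascent} and Lemma~\ref{identity}
used nothing else about the update. They remain valid, the lemma now with
$k\ge N$ and $k-N\le k_j<k$. The gradients $\nabla\log f_i$ and $\nabla\Lambda$
are continuous, so Appendix~\ref{appA} applies with $k-k_j\le N$.
\hfill$\Box$

\bigskip
\noindent{\bf References}
\begin{description}
\item[] Bolte, J., Sabach, S., and Teboulle, M. (2014), ``Proximal alternating
linearized minimization for nonconvex and nonsmooth problems'',
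{\em Mathematical Programming}, 146, 459--494.
\item[] Celeux, G., Chr\'etien, S., Forbes, F., and Mkhadri, A. (1999),
``A component-wise EM algorithm for mixtures'', {\em Technical Report},
Inria 3746.
\item[] Celeux, G., Chr\'etien, S., Forbes, F., and Mkhadri, A. (2001),
``A component-wise EM algorithm for mixtures'', {\em J. Comput. Graph.
Statist.}, 10, 697--712. Version used: arXiv:1201.5913 (2012).
\item[] Chr\'etien, S., and Hero, A. O. (2008), ``On EM algorithms and their
proximal generalizations'', {\em ESAIM: Probability and Statistics}, 12,
308--326. arXiv:1201.5912.
\item[] Chr\'etien, S., Hero, A. O., and Perdry, H. (2012), ``Space alternating
penalized Kullback proximal point algorithms for maximizing likelihood with
nondifferentiable penalty'', {\em Ann. Inst. Statist. Math.}, 64, 791--809.
arXiv:0901.0017.
\item[] Day, N. E. (1969), ``Estimating the components of a mixture of normal
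distributions'', {\em Biometrika}, 56, 463--474.
\item[] Dempster, A. P., Laird, N. M., and Rubin, D. B. (1977), ``Maximum
likelihood from incomplete data via the EM algorithm'', {\em J. Roy. Stat. Soc.
Ser. B}, 39, 1--38.
\item[] Fessler, J. A., and Hero, A. O. (1994), ``Space-alternating generalized
expectation-maximization algorithm'', {\em IEEE Trans. Signal Processing}, 42,
2664--2677.
\item[] Grippo, L., and Sciandrone, M. (2000), ``On the convergence of the block
nonlinear Gauss--Seidel method under convex constraints'', {\em Operations
Research Letters}, 26, 127--136.
\item[] Hathaway, R. J. (1986), ``Another interpretation of the EM algorithm for
mixture distributions'', {\em Statist. Probab. Letters}, 4, 53--56.
\item[] Neal, R. M., and Hinton, G. E. (1998), ``A view of the EM algorithm that
justifies incremental, sparse, and other variants'', in {\em Learning in
Graphical Models}, ed.\ M. I. Jordan, Kluwer, 355--368.
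\item[] Powell, M. J. D. (1973), ``On search directions for minimization
algorithms'', {\em Mathematical Programming}, 4, 193--201.
\item[] Razaviyayn, M., Hong, M., and Luo, Z.-Q. (2013), ``A unified convergence
analysis of block successive minimization methods for nonsmooth optimization'',
{\em SIAM J. Optimization}, 23, 1126--1153. arXiv:1209.2385.
\item[] Wu, C. F. J. (1983), ``On the convergence properties of the EM
algorithm'', {\em Annals of Statistics}, 11, 95--103.
\item[] Zangwill, W. I. (1969), {\em Nonlinear Programming: A Unified Approach},
Prentice-Hall.
\end{description}

\end{document}
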